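# ARRIVAL AT THE TURNPIKE AND DEPARTURE FROM IT IN BOLZA PROBLEMS WITH LINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a controllable linear system and a coercive integrand with the asymptotic turnpike property, we ask whether optimal trajectories take as long to leave the turnpike as to reach it. We compare worst-case passage times between proportional levels of the cost of a detour from the turnpike. No hyperbolicity is assumed. Suppose that, up to a null Lagrangian, the integrand is comparable to an even convex function with superlinear power-type scaling bounds, as a convex polynomial is. Then, for a large enough ratio of levels, the two times agree up to a factor independent of the system and its dimension. In this case a power rate at one end is equivalent to the same rate at the other end and for the Bolza values. For $C^2$ integrands satisfying the strict Legendre condition and a growth condition, each time is at most subexponential in the other, taken over a slightly wider range of levels. Planar $C^\infty$ examples show that this is optimal. For continuous integrands, arrival in finite time can coexist with arbitrarily slow departure.

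2020 *Mathematics Subject Classification.* 49J15, 49K15, 37J51, 93C05.

*Key words and phrases.* Bolza problem, overtaking optimal pair, rate of convergence, time reversal, turnpike property.

## 1. Introduction

Zaslavski [20], extending his work on Lagrange problems [19], described the approximate solutions of Bolza problems on large intervals for linear systems with nonconvex integrands. Such a solution first follows an optimal trajectory of an infinite horizon problem and then rests near the turnpike. Finally it follows, backward in time, an optimal trajectory of the infinite horizon problem for the time-reversed system. Convergence to the turnpike is assumed only for the first of these two problems and is deduced for the second. We ask whether the *speed* of convergence is inherited as well.

When the optimality system has a hyperbolic equilibrium, the answer is yes, because a Hamiltonian spectrum is symmetric. This is the setting of the dichotomy theory [1, 17], of the exponential turnpike theorem [15, 16], and of the computation of entry and leaving arcs in [2]. In the recent asymmetric estimate of [12], the two ends have different amplitudes but a common exponent. Slower rates are known for some special and infinite-dimensional problems [8, 14, 21]. Strict dissipativity, with further bounds, gives rates for both ends at once [3]. The converse theorems [5, 7] derive strict dissipativity from turnpike behavior on finite intervals. We know of no earlier comparison of the two infinite horizon problems at a degenerate or nonsmooth turnpike.

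We find three regimes.

- For integrands comparable to a convex function in the sense of (A4) below, the two times are comparable (Theorem 3.1). This yields rates for Bolza problems (Theorem 3.3).
- For $C^2$ integrands satisfying (A5), the gap between the two times is subexponential, and no better general bound exists (Theorems 3.4 and 3.5). Even a polynomial integrand can have different power rates at the two ends (Theorem 3.6).
- For continuous integrands, one time can stay bounded while the other is unbounded (Theorem 3.7).

The positive results concern worst-case times, with distance from the turnpike measured by the function $V$ of Section 3. They do not compare individual trajectories or exponents of Euclidean decay.

We work in the setting of [20]. The system

$$x'(t)=Ax(t)+Bu(t),\qquad x(t)\in R^n,\ u(t)\in R^m, \tag{1.1}$$

is controllable. A *pair* $w=(x,u)$ on an interval consists of a locally absolutely continuous $x$ and a measurable $u$ satisfying (1.1) almost everywhere. The integrand $f:R^n\times R^m\to R^1$ is continuous and satisfies the following assumption.

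**(A1)** (i) There are $a_0>0$ and an increasing unbounded function $\psi:[0,\infty)\to[0,\infty)$ such that
$$f(x,u)\ge\max\{\psi(|x|),\psi(|u|),\psi(v)v\}-a_0,\qquad v=\max\{|Ax+Bu|-a_0|x|,0\}.$$
(ii) $f$ is convex in $u$.

(iii) Given $M,\epsilon>0$, there are $L,\delta>0$ such that $|f(x_1,u_1)-f(x_2,u_2)|\le\epsilon\max_i f(x_i,u_i)$ whenever $|x_i|\le M$, $|u_i|\ge L$ and $|x_1-x_2|,|u_1-u_2|\le\delta$.

(iv) $f(x,u)/|u|\to\infty$ as $|u|\to\infty$, uniformly for $x$ in bounded sets.

Let $\mu$ be the infimum of $\liminf_{T\to\infty}T^{-1}\int_0^Tf(x,u)\,dt$ over all pairs on $[0,\infty)$, and put
$$J(T_1,T_2,w)=\int_{T_1}^{T_2}(f(x,u)-\mu)\,dt.$$
A pair $w$ on $[0,\infty)$ is *good* if $J(0,T,w)$ is bounded in $T$. It is *overtaking optimal* if $\limsup_{T\to\infty}[J(0,T,w)-J(0,T,\tilde w)]\le0$ for all pairs $\tilde w$ with the same initial state. We fix $(x_f,u_f)$ with $Ax_f+Bu_f=0$ and assume:

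**(A2)** $f(x_f,u_f)=\mu$, and the equalities $Ax+Bu=0$, $f(x,u)=\mu$ imply $x=x_f$.

**(A3)** $x(t)\to x_f$ as $t\to\infty$ for every good pair.

Assumptions (A1)–(A3) are in force throughout. The Bolza problem is

$$(P)\qquad \int_0^Tf(x,u)\,dt+h(x(0),x(T))\to\min$$

over all pairs on $[0,T]$. Its value is denoted by $\sigma(f,h,0,T)$. A *$\delta$-solution* is a pair whose cost exceeds this value by at most $\delta$. We write $\mathfrak A_M$ for the set of lower semicontinuous functions $h$, bounded on bounded sets, with $h\ge-M$ and $h(x_f,x_f)\le M$.

## 2. The two infinite horizon problems

Let $\sigma(f,y,z,T)$ be the infimum of $\int_0^Tf\,dt$ over the pairs joining $y$ to $z$ in time $T$. The following facts are proved in [19]. The numbers in parentheses refer to their statements in [20].

**Proposition 2.1.**

1. *If a pair on $[0,\infty)$ is not good, then $J(0,T,w)\to\infty$* (Proposition 1.2).
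2. *The value $\sigma(f,y,z,T)$ is finite, attained, and continuous in $(y,z)$* (Propositions 6.1, 6.2, 6.5).
3. *An overtaking optimal pair starts at every point $y$, and each such pair is good. The limit $\pi^f(y)=\lim_{T\to\infty}J(0,T,w)$ exists and depends only on $y$* (Theorem 2.2, Propositions 2.3, 3.4).
4. *The function $\pi^f$ is lower semicontinuous, has bounded sublevel sets, and is continuous and equal to zero at $x_f$* (Proposition 3.3).
5. *Every pair satisfies*
$$\Gamma_+(T_1,T_2,w):=J(T_1,T_2,w)-\pi^f(x(T_1))+\pi^f(x(T_2))\ge0.$$
*A good pair is overtaking optimal if and only if $\Gamma_+(0,T,w)=0$ for all $T$* (Propositions 3.1, 3.2, 3.5).
6. *Given $\epsilon,M>0$, there is $L$ such that $\operatorname{mes}\{t:|x(t)-x_f|>\epsilon\}\le L$ for every pair on any interval $[0,T]$ with $|x(0)|,|x(T)|\le M$ and $\int_0^Tf\,dt\le\sigma(f,x(0),x(T),T)+M$* (Theorem 4.3).
7. *The triplet $(f,-A,-B)$ satisfies (A1)–(A3) with the same $\mu,x_f,u_f$* (Propositions 3.8, 3.9).

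We call the overtaking optimal pairs of $(f,A,B)$ *arrivals* and those of $(f,-A,-B)$ *departures*. Thus time along a departure is counted backward from the right endpoint. Let $\pi^f_-$ be the analog of $\pi^f$ for $(f,-A,-B)$. Reversing time in assertion 5 gives, for every pair of (1.1),
$$\Gamma_-(T_1,T_2,w):=J(T_1,T_2,w)+\pi^f_-(x(T_1))-\pi^f_-(x(T_2))\ge0.$$

By [20, Theorem 5.3], if $T$ is large and $\delta$ is small, the two ends of a $\delta$-solution of $(P)$ are close to an arrival and a departure whose initial points minimize
$$\phi_h(y,z)=\pi^f(y)+\pi^f_-(z)+h(y,z).$$

## 3. Arrival and departure times

Set
$$V=\pi^f+\pi^f_-,\qquad E(T_1,T_2,w)=\pi^f_-(x(T_1))+J(T_1,T_2,w)+\pi^f(x(T_2)).$$
By Lemma 4.1 below, $V(y)$ is the infimal cost of a detour from the turnpike through $y$, and $E$ is the infimal cost of a detour containing $w$. The function $V$ is positive away from $x_f$ and is nonincreasing along both arrivals and departures, so it is a common scale for the two ends. It is the analog of Mather's barrier function [11]. Its monotonicity is familiar from weak KAM theory; see [4].

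For $0<r<R$, define:

- $\tau_+(R,r)$, the supremum of $\operatorname{mes}\{t:V(x(t))>r\}$ over arrivals with $V(x(0))\le R$;
- $\tau_-(R,r)$, the same supremum over departures with $V(x(0))\le R$;
- $\Theta(R,r)$, the same supremum over all pairs on compact intervals with $E\le R$.

Lemma 4.1 also gives
$$0<\tau_\pm(R,r)\le\Theta(R,r)<\infty. \tag{3.1}$$
Time reversal exchanges $\tau_+$ and $\tau_-$ and preserves $V$, $E$ and $\Theta$. We therefore bound $\Theta$, which involves all nearly optimal pairs, by the time of the exactly optimal pairs in one direction.

For a positive definite quadratic $f$, the form $V$ is the gap between the extreme solutions of the Riccati equation. The two closed-loop matrices are adjoint with respect to this form (see Willems [18]), so $\tau_+=\tau_-$. Our first result extends this, up to a constant, to the following class.

**(A4)** There are $S\in C^1(R^n)$, $\rho_0\in(0,\infty]$, $K\ge1$, $1<q_1\le q_2<\infty$ and an even convex function $\Phi:R^{n+m}\to[0,\infty)$ such that
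$$s^{q_2}\Phi(\xi)\le\Phi(s\xi)\le s^{q_1}\Phi(\xi)\qquad(\xi\in R^{n+m},\ 0\le s\le1)$$
and, for $|x-x_f|\le\rho_0$ and all $u$,
$$\Phi(x-x_f,u-u_f)\le f(x,u)-\mu+\langle\nabla S(x),Ax+Bu\rangle\le K\Phi(x-x_f,u-u_f).$$

Here $f$ need not be convex or differentiable. For instance, $\Phi$ may be any finite sum $\sum_i|\langle c_i,\xi\rangle|^{\alpha_i}$ with all $\alpha_i>1$. Put $r_0=\inf\{V(y):|y-x_f|\ge\rho_0\}\in(0,\infty]$.

**Theorem 3.1.** *Assume (A4), and let $0<\lambda<1/K$ and $0<\nu<1$. There is a constant $C$, depending only on $K,q_1,q_2,\lambda,\nu$, such that for all $r\in(0,r_0)$,*
$$\Theta(r,\nu r)\le C\min\{\tau_+(r,\lambda r),\tau_-(r,\lambda r)\}.$$
*In particular, taking $\nu=\lambda$,*
$$C^{-1}\tau_+(r,\lambda r)\le\tau_-(r,\lambda r)\le C\tau_+(r,\lambda r).$$

The dependence on the exponents is necessary. Take $x'=-x+u$ on $R^1$ and $f=|u|^q+\epsilon|x|^q$ with $q>1$. Minimizing the cost per unit change of $|x|^q$ shows that arrivals and departures are exponentials. Their rates minimize $(|1-\alpha|^q+\epsilon)/\alpha$ and $((1+\alpha)^q+\epsilon)/\alpha$ over $\alpha>0$, respectively. Hence $\tau_-/\tau_+\to q-1$ as $\epsilon\to0$.

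**Proposition 3.2.** *If $f$ is a convex polynomial, then (A4) holds with $\rho_0=\infty$ and with $K,q_1,q_2$ depending only on the degree of $f$.*

The next result shows that under (A4) the rate in either infinite horizon problem determines the rate in $(P)$.

**Theorem 3.3.** *Assume (A4), let $\alpha>0$, and put $\omega(t)=(1+t)^{-\alpha}$. The following are equivalent.*

(a) *For each $R$ there is $C$ such that $V(x(t))\le C\omega(t)$ along all arrivals with $V(x(0))\le R$.*

(b) *The same holds for departures.*

(c) *For each $M$ there is $C$ such that, for $h\in\mathfrak A_M$, $T\ge1$ and $\delta\in[0,1]$, every $\delta$-solution of $(P)$ satisfies*
$$V(x(t))\le C(\delta+\omega(t)+\omega(T-t)),\qquad t\in[0,T].$$

(d) *For each $M$ there is $C$ such that, for $h\in\mathfrak A_M$ and $T\ge1$,*
$$|\sigma(f,h,0,T)-T\mu-\inf\phi_h|\le C\omega(T).$$

*Moreover, an estimate $V(x(t))\le Ce^{-ct}V(x(0))$ with $c>0$ holds for all arrivals with $V(x(0))\le1$ if and only if such an estimate holds for departures. In that case (c) and (d) hold with $\omega(t)=e^{-c't}$ for some $c'=c'(M)>0$.*

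We next replace (A4) by smoothness.

**(A5)** $f\in C^2$, the matrix $f_{uu}$ is everywhere positive definite, and for each $M$ there is $C$ such that $|\nabla f(x,u)|\le C(1+|f(x,u)|)$ whenever $|x|\le M$.

**Theorem 3.4.** *Assume (A5), and let $0<\lambda<\nu<1$. For every $\eta>0$ there is $C$ such that for all $r\in(0,1]$,*
$$\Theta(r,\nu r)\le C\exp\big(\eta\min\{\tau_+(r,\lambda r),\tau_-(r,\lambda r)\}\big).$$

The last three theorems concern the system $x'=u$ in $R^2$. Each integrand in them satisfies (A1)–(A3) with $x_f=0$, and $f_{uu}$ is the identity matrix. The first shows that no fixed subexponential function can replace the exponentials in Theorem 3.4.

**Theorem 3.5.** *Let $\Omega:[0,\infty)\to[1,\infty)$ be nondecreasing, with $t^{-1}\log\Omega(t)\to0$ as $t\to\infty$. There are $f\in C^\infty$ satisfying (A5) and positive numbers $r_k\to0$ such that*
$$\tau_-(r_k,r_k/2)\ge k\,\Omega\big(\tau_+(r_k,r_k/k)\big),\qquad k\ge2.$$

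Put $Y(x)=(-2x_1x_2^2,\ x_1^2x_2-x_2^3)$.

**Theorem 3.6.** *Let $N\ge4$ be an integer and $f(x,u)=\frac12|u-Y(x)|^2+\frac12|x|^{2N}$. For every $\beta<1/2$, the arrivals starting in a given bounded set satisfy*
$$|x(t)|\le C(1+t)^{-\beta},\qquad V(x(t))\le C(1+t)^{-4\beta}.$$
*There is a departure with*
$$|\bar x(t)|=(1+(N-1)t)^{-1/(N-1)},\qquad V(\bar x(t))\ge|\bar x(t)|^{N+1}/(N+1).$$
*In particular, for $\alpha=7/4$, condition (a) of Theorem 3.3 holds and condition (b) fails.*

**Theorem 3.7.** *Let $\omega:[0,\infty)\to(0,1]$ decrease to zero. There is a continuous $f$ for which the arrivals starting in any bounded set vanish after a common finite time, while some departure satisfies $|\bar x(t)|\ge\omega(t)$ for all $t\ge0$. In particular, $\tau_+(1,r)$ is bounded in $r$. If $\omega(t)=(1+t)^{-1}$, then $\tau_-(r,r/2)$ is unbounded as $r\to0$.*

Several ingredients of the proofs are borrowed. The gain from spreading a correction over many time windows, used in Section 5, is familiar from null controllability with vanishing energy [13]. Section 7 uses corner cutting, as in Mather's crossing lemma [10], and a Lyapunov–Perron estimate. The examples are modifications of the Freidlin–Wentzell action [6], also known as Mañé's Lagrangian [4]. For that action, escape paths are known to differ in general from reversed relaxation paths [9].

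## 4. Auxiliary results

The quantities $\Gamma_\pm$ are additive over adjacent intervals. For $T_1\le t_1\le t_2\le T_2$,
$$E(T_1,T_2,w)=\Gamma_-(T_1,t_1,w)+E(t_1,t_2,w)+\Gamma_+(t_2,T_2,w), \tag{4.1}$$
and $E(t,t,w)=V(x(t))$. Thus restriction does not increase $E$, and $V(x(t))\le E$ along every pair.

A *loop* is a pair on $R^1$ which equals $(x_f,u_f)$ outside a bounded interval. We denote by $J(w)$ the integral of $f-\mu$ along a loop $w$.

**Lemma 4.1.** *The number $E(T_1,T_2,w)$ is the infimum of $J$ over the loops extending $w$, and $V(y)$ is the infimum of $J$ over the loops through $y$. The functions $\pi^f,\pi^f_-,V$ are continuous and bounded below, with bounded sublevel sets. The function $V$ is positive away from $x_f$ and nonincreasing along arrivals and departures, and (3.1) holds.*

*Proof.* We claim that
$$\pi^f(y)=\inf_{T>0}[\sigma(f,y,x_f,T)-T\mu].$$
The inequality $\le$ follows from $\Gamma_+\ge0$. For the converse, follow an arrival from $y$ until time $t$, and then go optimally to $x_f$ in unit time. This gives
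$$J=\pi^f(y)-\pi^f(x(t))+\sigma(f,x(t),x_f,1)-\mu,$$
whose limit as $t\to\infty$ is at most $\pi^f(y)$.

The claim and its reversed version give the first assertion. They also show that $\pi^f,\pi^f_-$ are upper semicontinuous, so the second assertion follows from Proposition 2.1(4).

Suppose $V(y)\le0$ with $y\ne x_f$. Concatenate loops through $y$ of costs at most $2^{-k}$, $k\ge1$, allotting at least unit time to each. The resulting pair is good by Proposition 2.1(1), contrary to (A3).

Along an arrival, $V(x(t_2))\le E(t_1,t_2,w)=V(x(t_1))$. This proves monotonicity and $\tau_+\le\Theta$. Since $V$ takes the value $R$, we have $\tau_+(R,r)>0$. Departures are treated by time reversal.

Finally, a pair with $E\le R$ stays in $\{V\le R\}$. It is optimal for its endpoints up to an error $R$, because its competitors have $E\ge0$. Proposition 2.1(6) gives $\Theta<\infty$. ∎

*Proof of Proposition 3.2.* The point $(x_f,u_f)$ minimizes $f$ on the subspace $Ax+Bu=0$. By the multiplier rule, there is a linear function $S$ such that
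$$\ell(x-x_f,u-u_f):=f(x,u)-\mu+\langle\nabla S,Ax+Bu\rangle$$
vanishes at the origin together with its gradient.

Fix $\xi$ and put $\varphi(s)=\ell(s\xi)$. Since $\varphi''\ge0$, the numbers $\varphi(1)$, $\varphi(-1)$ and $\varphi'(1)-\varphi(1)$ equal
$$\int_0^1(1-s)|\varphi''|\,ds,\qquad\int_{-1}^0(1+s)|\varphi''|\,ds,\qquad\int_0^1s|\varphi''|\,ds.$$
These are equivalent norms of $\varphi''$ in the space of polynomials of degree at most $\deg f-2$. Therefore
$$\ell(-\xi)\le C\ell(\xi),\qquad q_1\ell(\xi)\le\langle\nabla\ell(\xi),\xi\rangle\le q_2\ell(\xi),$$
where $C$ and $1<q_1\le q_2$ depend only on $\deg f$. Integration along rays gives the scaling bounds. Take $K=1+C$ and $\Phi(\xi)=(\ell(\xi)+\ell(-\xi))/K$. ∎

## 5. Proof of Theorem 3.1

Assumption (A4) holds for the reversed system with $-S$ in place of $S$, so it suffices to bound $\Theta$ by $\tau_+$. Translate the coordinates so that $(x_f,u_f)=0$. Loops then form a vector space.

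Fix $r\in(0,r_0)$. For a measurable function $w$ from an interval $D$ to $R^{n+m}$, put
$$\mathcal M_D(w)=\frac Kr\int_D\Phi(w)\,dt,\qquad\|w\|_D=\inf\{s>0:\mathcal M_D(w/s)\le1\}.$$
We omit $D$ when $D=R^1$. This is the Luxemburg seminorm, and multiplication by a scalar function of modulus at most one does not increase it. Convexity and the scaling bounds give
$$\|w\|\le\max\{\mathcal M(w),\mathcal M(w)^{1/q_2}\},\qquad \mathcal M(w)\le\|w\|\ \text{ if }\|w\|\le1. \tag{5.1}$$
If $w_1,\dots,w_k$ have disjoint supports and $\|w_j\|\le c$, then
$$\|w_1+\dots+w_k\|\le ck^{1/q_1}, \tag{5.2}$$
because $\mathcal M(w_j/(ck^{1/q_1}))\le1/k$.

For $y\in R^n$, let $\|y\|_*$ be the infimum of $\|w\|$ over the loops through $y$. By controllability this is a finite seminorm.

**Lemma 5.1.** *Let $w$ be a loop. If $J(w)<r_0$, then $\int\Phi(w)\,dt\le J(w)$. If $\|w\|\le1$, then $J(w)\le r\|w\|$. Consequently $\|\cdot\|_*$ is a norm, and*
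$$V(y)\le r\|y\|_*\ \text{ if }\|y\|_*\le1,\qquad \|y\|_*\le(KV(y)/r)^{1/q_2}\ \text{ if }V(y)<r/K. \tag{5.3}$$

*Proof.* The term containing $S$ integrates to zero over a loop. Hence $\int\Phi\le J\le K\int\Phi$ for loops with $\max|x|\le\rho_0$. If $J(w)<r_0$, then $V(x(t))<r_0$ for all $t$, so this applies to $w$.

Let $\|w\|\le1$. If $\max|x|\le\rho_0$, then $J(w)\le r\mathcal M(w)\le r\|w\|$. Otherwise some multiple $sw$ with $0<s<1$ has $\max|sx|=\rho_0$. Then $r_0\le J(sw)\le r$, which is impossible.

Now (5.3) follows from Lemma 4.1, using the continuity of $V$ when $\|y\|_*=1$. In particular, $\|y\|_*=0$ implies $y=0$. ∎

Put $\theta=(K\lambda)^{1/q_2}<1$ and $K_1=K/(1-\theta)$.

**Lemma 5.2.** *For $t\ge\tau_+(r,\lambda r)$ and $y\in R^n$, there is a pair $w$ on $[0,t]$ such that*
$$x(0)=y,\qquad\|w\|_{[0,t]}\le K\|y\|_*,\qquad\|x(t)\|_*\le\theta\|y\|_*.$$

*Proof.* By linearity we may assume $\|y\|_*=1$, so that $V(y)\le r$. Take an arrival from $y$. It has $E(0,t,w)\le r$. By Lemmas 4.1 and 5.1, $\mathcal M_{[0,t]}(w)\le K$. Also $V(x(t))\le\lambda r$. Apply (5.1) and (5.3). ∎

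Put $M=2K$. Since $q_1>1$, we can choose natural numbers $k,l$, depending only on $K,q_1,q_2,\lambda,\nu$, such that
$$K_1M(2k)^{1/q_1}/k+6\theta^lM\le\nu/2. \tag{5.4}$$
Let $L=l\tau_+(r,\lambda r)$. Applying Lemma 5.2 successively $l$ times gives the following property.

**(P1)** If $\|y\|_*\le M$, there is a pair $v$ on $[0,\infty)$ starting at $y$ such that $\|v\|_{[0,L]}\le K_1M$ and $v$ coincides on $[L,\infty)$ with a loop of seminorm at most $2\theta^lM$.

Take any pair with $E\le r$ and extend it to a loop $w=(x,u)$ with $J(w)<\min\{2r,r_0\}$. Then $\mathcal M(w)\le M$, and $\|x(t)\|_*\le\|w\|\le M$ for all $t$. We show that
$$\|x(t)\|_*\le\|w\|_{[t-kL,t+kL]}+\nu/2. \tag{5.5}$$

We may take $t=0$. For $j=\pm1,\dots,\pm k$, let $v_j$ be the pair given by (P1) for $y=x(jL)$, shifted to start at time $jL$ and extended by zero to the left. Then $w_j=1_{(-\infty,jL)}w+v_j$ is a loop. Hence so is
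$$\tilde w=\frac1k\sum_{j=1}^k(w_j-w_{-j})=\chi w+\frac1k\sum_{j=1}^k(v_j-v_{-j}),\qquad\chi=\frac1k\sum_{j=1}^k1_{[-jL,jL)}.$$
The initial pieces of the $v_j$ occupy the $2k$ disjoint intervals $[jL,(j+1)L)$. Apply (5.2) to these pieces and the triangle inequality to the remaining ones. This gives
$$\|\tilde w\|\le\|w\|_{[-kL,kL]}+K_1M(2k)^{1/q_1}/k+4\theta^lM.$$
The state of $\tilde w$ at time $0$ is $x(0)$ minus the average of the states of $v_{-1},\dots,v_{-k}$ at that time. By (P1), each of these states has norm $\|\cdot\|_*$ at most $2\theta^lM$. Together with (5.4), this proves (5.5).

If $V(x(t))>\nu r$, then $\|x(t)\|_*\ge\nu$ by (5.3). By (5.5) and (5.1),
$$\mathcal M_{[t-kL,t+kL]}(w)\ge(\nu/2)^{q_2}.$$
The integral of the left side over $t\in R^1$ equals $2kL\,\mathcal M(w)$. Therefore
$$\operatorname{mes}\{t:V(x(t))>\nu r\}\le4Kkl(2/\nu)^{q_2}\,\tau_+(r,\lambda r).\qquad∎$$

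## 6. Proof of Theorem 3.3

We keep the notation of Section 5, with $\lambda=1/(2K)$.

**Lemma 6.1.** *There is $\kappa\in(0,\lambda]$ with the following property. If $0<r<r_0$, $t\ge\Theta(r,\lambda r)$ and $V(y),V(z)\le\kappa r$, then some pair on $[0,t]$ with $E\le r$ joins $y$ to $z$.*

*Proof.* Let $d=\|y\|_*+\|z\|_*$. Time reversal preserves $\|\cdot\|_*$, so Lemma 5.2 provides both a pair starting at $y$ and a pair ending at $z$. Their sum has seminorm at most $Kd$. Its endpoints differ from $(y,z)$ by an error of total norm at most $\theta d$.

Correct this error in the same way, and repeat. After $j$ steps the seminorm is at most $K_1d$ and the error is at most $\theta^jd$. By controllability, arbitrary endpoints are realized by a bounded pair depending linearly on them. For large $j$, the remaining error is therefore removed by a pair of seminorm at most $d$.

Attach halves of loops through $y$ and $z$ of seminorms at most $2\|y\|_*$ and $2\|z\|_*$. The resulting loop has seminorm at most
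$$(K_1+3)d\le2(K_1+3)(K\kappa)^{1/q_2}.$$
For small $\kappa$ this is at most one, and Lemma 5.1 gives $E\le r$. ∎

*Step 1: a priori bounds.* Adding $\Gamma_+(0,t,w)\ge0$ and $\Gamma_-(t,T,w)\ge0$ gives
$$J(0,T,w)\ge\pi^f(x(0))+\pi^f_-(x(T))-V(x(t)). \tag{6.1}$$
By (A1)(i), a pair with $J\le0$ meets a fixed ball. Hence (6.1) gives a constant $M_0$ such that $J\ge-M_0$ for all pairs.

A $\delta$-solution as in (c) has $J\le2M+1$, by comparison with the constant pair. Since $T\ge1$, it meets a ball depending only on $M$. By (6.1) its endpoints are bounded. Thus $E(0,T,w)\le R_0$ for some $R_0=R_0(M)>0$.

*Step 2: (a) is equivalent to (b).* Assume either condition and put $\gamma=1/\alpha$. Under either exponential estimate, put $\gamma=0$. Then $\min_\pm\tau_\pm(r,\lambda r)=O(r^{-\gamma})$ as $r\to0$. By Theorem 3.1 and (3.1), for all $R>0$ and $\nu\in(0,1)$,
$$\Theta(r,\nu r)\le C_{R,\nu}\,r^{-\gamma},\qquad0<r\le R. \tag{6.2}$$
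Tails of arrivals are arrivals, and likewise for departures. Summing (6.2) with $\nu=1/2$ over dyadic levels therefore gives both (a) and (b) when $\gamma>0$, and both exponential estimates when $\gamma=0$.

In Steps 3 and 4 we use (6.2). When $\gamma=0$ we take $\omega(t)=e^{-c't}$ with $c'>0$ small.

*Step 3: proof of (c).* Put $R_j=2^{-j}\min\{R_0,r_0\}$ for $j\ge1$, and
$$L_j=\Theta(R_j,\kappa R_{j+1}/2)\le C2^{j\gamma},\qquad t_j=\sum_{i<j}L_i\qquad(j\ge0).$$
We claim that
$$E(t_j,T-t_j,w)\le R_j \tag{6.3}$$
for $j=0$ and for every $j$ with $3t_j\le T$ and $2\delta\le R_j$.

The case $j=0$ is Step 1. Suppose (6.3) holds for $j$ and the two conditions hold for $j+1$. Put $r=R_{j+1}/2$. By the definition of $L_j$ and continuity, there are $t'\in[t_j,t_{j+1}]$ and $t''\in[T-t_{j+1},T-t_j]$ at which $V\le\kappa r$. Also $t''-t'\ge L_j\ge\Theta(r,\lambda r)$. Comparing $w$ on $[t',t'']$ with the pair from Lemma 6.1 gives
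$$E(t',t'',w)\le r+\delta\le R_{j+1}.$$
This proves the claim.

Fix $t$ and let $s=\min\{t,T-t\}$. Let $j\ge1$ be the first index for which $2t_j>s$ or $R_j<2\delta$. If there is none, then $V(x(t))=0$. Otherwise $V(x(t))\le R_{j-1}\le C2^{-j}$. We have $t_j\le C2^{j\gamma}$ if $\gamma>0$, and $t_j\le Cj$ if $\gamma=0$. In both cases $2^{-j}\le C(\delta+\omega(s))$, which proves (c).

*Step 4: proof of (d).* Apply (6.1) and (c) at $t=T/2$, and let $\delta\to0$. This gives
$$\sigma(f,h,0,T)-T\mu\ge\inf\phi_h-C\omega(T/2).$$

Conversely, let $(y,z)$ minimize the lower semicontinuous coercive function $\phi_h$. Since $\phi_h(y,z)\le M$, the points $y,z$ lie in a bounded set depending only on $M$. Put $r=C'\omega(T/3)$ with $C'$ large. Then an arrival from $y$ and a departure from $z$ both have $V\le\kappa r$ at time $T/3$. For large $T$ we also have $r<r_0$ and, by (6.2), $\Theta(r,\lambda r)\le T/3$.

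Use the arrival on the first third of $[0,T]$, the reversed departure on the last third, and Lemma 6.1 in between. If $y',z'$ are the junction points, this pair has
$$J\le\pi^f(y)+\pi^f_-(z)+r-V(y')-V(z').$$
Hence $\sigma(f,h,0,T)-T\mu\le\inf\phi_h+r$. For bounded $T$, both $\sigma(f,h,0,T)-T\mu$ and $\inf\phi_h$ are bounded uniformly in $h\in\mathfrak A_M$. This proves (d), after decreasing $c'$ in the exponential case.

*Step 5: each of (c), (d) implies (a).* Let $w$ be an arrival with $V(x(0))\le R$, and let $T\ge1$. Define $h=0$ at $(x(0),x(T))$ and $h=M$ elsewhere. If $M$ is large in terms of $R$, then Step 1 shows that $w$ solves $(P)$, and $\inf\phi_h=\pi^f(x(0))+\pi^f_-(x(T))$. Consequently
$$\inf\phi_h-(\sigma(f,h,0,T)-T\mu)=V(x(T)).$$
Thus (d) implies (a). So does (c), applied at $t=T/2$. ∎

## 7. Auxiliary results for Theorem 3.4

Assume (A5). An *arc* is a pair on an interval of length one which is optimal for its endpoints and has $E\le1$.

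**Lemma 7.1.** *There are a $C^1$ vector field $F$ on $R^{2n}$, a point $\zeta_f$ and a constant $C_1>0$ with the following properties. Each arc on $[0,1]$ determines a costate $p$ with $|p|\le C_1$ such that $\zeta=(x,p)$ solves $\zeta'=F(\zeta)$. For $|y|,|z|\le1$,*
$$\sigma(f,x(0)+y,x(1)+z,1)\le\int_0^1f(x,u)\,dt-\langle p(0),y\rangle+\langle p(1),z\rangle+C_1(|y|^2+|z|^2). \tag{7.1}$$
*Moreover, $\max|\zeta-\zeta_f|\to0$ as $E\to0$, uniformly over arcs.*

*Proof.* Arcs stay in $\{V\le1\}$. Their integrals of $|f|$, and hence of $|\nabla f|$, are uniformly bounded.

Let $(\xi,v)$ be a pair on $[0,1]$ with bounded $v$. By (A5) and Gronwall's inequality,
$$|\nabla f(x+s\xi,u+sv)|\le C(1+|f(x,u)|),\qquad|s|\le1.$$
So the cost has the directional derivative
$$\mathcal L(\xi,v)=\int_0^1(\langle f_x,\xi\rangle+\langle f_u,v\rangle)\,dt,$$
which vanishes if $\xi(0)=\xi(1)=0$.

By controllability, there is a bounded pair $\mathcal R(y,z)$ joining $y$ to $z$ and depending linearly on $(y,z)$. Therefore
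$$\mathcal L(\xi,v)=\mathcal L(\mathcal R(\xi(0),\xi(1)))=\langle p_1,\xi(1)\rangle-\langle p_0,\xi(0)\rangle,$$
where $p_0,p_1$ are bounded uniformly over arcs. Solve $p'=f_x-A^\top p$ with $p(1)=p_1$. Integration by parts yields
$$\int_0^1\langle f_u-B^\top p,v\rangle\,dt=\langle p(0)-p_0,\xi(0)\rangle.$$
Since $\xi(0)$ and $v$ are arbitrary, $p(0)=p_0$ and
$$p'=f_x(x,u)-A^\top p,\qquad B^\top p=f_u(x,u). \tag{7.2}$$
This $p$ is uniformly bounded. It is the only solution of (7.2), because by controllability
$$g'=-A^\top g,\quad B^\top g=0\quad\text{imply}\quad g=0. \tag{7.3}$$

By (A5) and (A1)(iv), the map $(x,u)\mapsto(x,f_u(x,u))$ is a $C^1$ diffeomorphism. Hence $u$ is a $C^1$ function of $(x,p)$. This defines $F$ and bounds $u$ uniformly. Adding $\mathcal R(y,z)$ to the arc and applying Taylor's formula gives (7.1).

Finally, take a sequence of arcs with $E\to0$. Along a subsequence, $(x,p,u)$ converges uniformly to a solution of (1.1), (7.2) with $E=0$. For this limit, $x\equiv x_f$ and $J=0$. The point $u_f$ is the unique minimizer of $f(x_f,\cdot)$ on $\{u:Ax_f+Bu=0\}$, so $u\equiv u_f$. By (7.3), the limit $p$ is uniquely determined. Applying (7.3) to $p'$ shows that it is a constant $p_f$. Take $\zeta_f=(x_f,p_f)$. ∎

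**Lemma 7.2.** (a) *If a pair $w$ on $[-1,1]$ consists of two arcs, then the jump $\Delta=p(0+)-p(0-)$ satisfies $|\Delta|^2\le8C_1\Gamma_+(-1,1,w)$.*

(b) *If $V(y)\le1$ and $|z|\le1$, then $\sqrt{V(y+z)}\le\sqrt{V(y)}+\sqrt{2C_1}\,|z|$.*

*Proof.* (a) Move $x(0)$ by $z$ and use (7.1) on both arcs. The new pair has $\Gamma_+\ge0$, so
$$0\le\Gamma_+(-1,1,w)-\langle\Delta,z\rangle+2C_1|z|^2.$$
Take $z=\Delta/(4C_1)$, which satisfies $|z|\le1/2$.

(b) An arrival from $y$ on $[0,1]$ and a reversed departure from $y$ on $[-1,0]$ are arcs. Let $\Delta$ be the jump of the costate between them. By (7.1) and $\Gamma_\pm\ge0$,
$$0\le V(y+z)\le V(y)-\langle\Delta,z\rangle+2C_1|z|^2.$$
As in (a), $|\Delta|^2\le8C_1V(y)$. Substituting this back proves (b). ∎

**Lemma 7.3.** *Let $H$ be a square matrix with no eigenvalue of real part $\eta>0$. There are $\epsilon,C>0$ with the following property. Let $d$ be bounded, right-continuous and piecewise $C^1$ on $R^1$, and zero on $(-\infty,0)$. Suppose that its only jumps are $\Delta_0,\dots,\Delta_N$, at $0,\dots,N$, and that $|d'-Hd|\le\epsilon|d|$ elsewhere. Then*
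$$|d(t)|\le Ce^{\eta t}\max_j|\Delta_j|.$$

*Proof.* The matrix $H-\eta I$ is hyperbolic, so it has a bounded integrable Green function $\mathcal G$. The function $g=e^{-\eta t}d$ is bounded. It therefore equals the convolution of $\mathcal G$ with the distribution $g'-(H-\eta I)g$. Hence
$$\sup|g|\le\epsilon\|\mathcal G\|_{L^1}\sup|g|+\|\mathcal G\|_{L^\infty}\sum_je^{-\eta j}|\Delta_j|.$$
Choose $\epsilon$ with $\epsilon\|\mathcal G\|_{L^1}\le1/2$. ∎

## 8. Proof of Theorem 3.4

By time reversal it suffices to treat $\tau_+$. Let $H=F'(\zeta_f)$. Decreasing $\eta$, we may assume that Lemma 7.3 applies. By Lemma 7.1 there is $r_1\in(0,1]$ such that all arcs with $E\le r_1$ have $\zeta$ in one ball about $\zeta_f$, of radius at most $1/2$, on which $|F'-H|\le\epsilon$.

For $r\in[r_1,1]$ we have $\Theta(r,\nu r)\le\Theta(1,\nu r_1)<\infty$. So let $r\le r_1$, and put $N=\lceil\tau_+(r,\lambda r)\rceil$. Let $w$ be a pair on $[0,T]$ with $E\le r$. We prove the following property, with $c>0$ independent of $r$ and $w$.

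**(P2)** If $t\in[N+1,T]$ and $V(x(t))>\nu r$, then $\Gamma_+(t-N-1,t,w)\ge c\,re^{-2\eta N}$.

Shift time so that $[t-N-1,t]$ becomes $[-1,N]$, and put $\delta=\Gamma_+(-1,N,w)$. On each interval $[j,j+1]\subset[-1,N]$ with $j$ an integer, replace $w$ by an optimal pair with the same endpoints. This increases neither $\Gamma_+$ nor $E$. Define two pairs on $[-1,\infty)$:

- $w_1$ follows the modified pair until time $N$, and then an arrival;
- $w_2$ follows the modified pair until time $0$, and then an arrival.

By (4.1), for all $s\ge-1$,
$$E(-1,s,w_i)\le V(x(-1))+\delta\le r.$$
Thus both pairs consist of arcs. Let $\zeta_1,\zeta_2$ be their right-continuous lifts from Lemma 7.1. These agree on $[-1,0)$. By Lemma 7.2(a) they jump only at $0,\dots,N$, and each jump is at most $\sqrt{8C_1\delta}$. Lemma 7.3, applied to $\zeta_1-\zeta_2$ extended by zero, gives
$$|x_1(N)-x_2(N)|\le Ce^{\eta N}\sqrt\delta.$$

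On the other hand, $V(x_1(N))>\nu r$ and $V(x_2(N))\le\lambda r$. By Lemma 7.2(b),
$$(\sqrt\nu-\sqrt\lambda)\sqrt r\le\sqrt{2C_1}\,|x_1(N)-x_2(N)|.$$
These two inequalities prove (P2).

Return to the original time variable. If $T\ge N+1$, then, since $\Gamma_+$ is additive and nonnegative,
$$\int_{N+1}^T\Gamma_+(t-N-1,t,w)\,dt\le(N+1)\Gamma_+(0,T,w)\le(N+1)r.$$
Together with (P2), this gives, for every $T$,
$$\operatorname{mes}\{t:V(x(t))>\nu r\}\le(N+1)(1+c^{-1}e^{2\eta N})\le Ce^{3\eta\tau_+(r,\lambda r)}.$$
Since $\eta$ can be taken arbitrarily small, the theorem follows. ∎

## 9. Auxiliary results for Theorems 3.5–3.7

Consider $x'=u$ in $R^2$. Write $e_1=(1,0)$ and $x^\perp=(-x_2,x_1)$, and use polar coordinates $(s,\vartheta)$. Let
$$f(x,u)=\tfrac12|u-X(x)|^2+\tfrac12b(|x|)^2. \tag{9.1}$$
Here $X:R^2\to R^2$ and $a,b:[0,\infty)\to[0,\infty)$ are continuous and satisfy:

- $a(0)=b(0)=0$, and $a+b>0$ on $(0,\infty)$;
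- $\langle X(x),x\rangle\le-a(|x|)|x|$ for all $x$, and $X(se_1)=-a(s)e_1$ for $s\ge0$;
- $|x|+|X(x)|\le Cb(|x|)$ for large $|x|$.

Put $v=(a^2+b^2)^{1/2}$ and $G(s)=\int_0^s(a+v)$.

**Lemma 9.1.** *The integrand (9.1) satisfies (A1)–(A3) with $\mu=0$ and $(x_f,u_f)=0$. It satisfies (A5) if $X$ and $b(|x|)^2$ are smooth. We have $\pi^f\ge0$ and $\pi^f_-(y)\ge G(|y|)$, with equality in the latter for $y=se_1$, $s\ge0$. Every positive solution of $s'=-v(s)$ on $[0,\infty)$ gives a departure $\bar x=se_1$. Along an arrival from $y$,*
$$\frac d{dt}\pi^f(x)\le-\frac12b(|x|)^2,\qquad\int_0^\infty a(|x|)^2dt\le2\int_0^{|y|}a+2\pi^f(y). \tag{9.2}$$

*Proof.* We have $f\ge c(|x|^2+|u|^2)-C$ for some $c>0$. For bounded $x$, the difference in (A1)(iii) is $O(1+|u_1|)$, and in the smooth case $|\nabla f|=O(1+|u|)$. This gives (A1) and (A5). Since $f\ge0$ and $f(x,0)=0$ only for $x=0$, (A2) holds.

Along any pair, $s=|x|$ satisfies
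$$s'\le-a(s)+|u-X(x)|\quad\text{a.e.} \tag{9.3}$$
Multiplying by $a(s)$ and integrating gives
$$\int_0^Tv(s)^2dt\le2\int_0^{s(0)}a+2\int_0^Tf\,dt. \tag{9.4}$$
For a good pair, it follows that $\{t:s(t)\ge\epsilon\}$ has finite measure for each $\epsilon>0$. Also $u-X(x)\in L^2(0,\infty)$. By (9.3), for large $t$,
$$s(t)\le\epsilon+\|u-X(x)\|_{L^2(t-1,t)}.$$
This proves (A3). Along an arrival $\frac d{dt}\pi^f(x)=-f$, so (9.2) follows from (9.1) and (9.4).

By (9.3), along any pair,
$$\frac d{dt}G(s)\le\tfrac12|u-X|^2+\tfrac12(a+v)^2-a(a+v)=f.$$
Hence $\pi^f_-(y)\ge G(|y|)$. If $s\geq 0$ solves $s'=-v(s)$, then $s(t)\to0$, and $(se_1,v(s)e_1)$ is a pair of the reversed system along which $f=-\frac d{dt}G(s)$. This gives equality on the half-axis. By Proposition 2.1(5), this pair is a departure. ∎

Put $\Pi(s)=\max_{|y|\le s}\pi^f(y)$. In polar coordinates the field $Y$ reads
$$s'=-s^3\sin^2\vartheta,\qquad\vartheta'=s^2\sin\vartheta\cos\vartheta.$$
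Its nonzero equilibria fill the rest of the $x_1$-axis and are transversally repelling. A departure can creep along this axis, whereas an arrival can leave it after a small push. The next lemma estimates the cost of leaving.

**Lemma 9.2.** *Let $X(x)=Y(x)-a(|x|)x/|x|$ be smooth. Suppose that $0<\rho<R\le1$, $0<\delta\le1$, and $b\le\delta$ on $[\rho,R]$. Then*
$$\Pi(R)\le\Pi(\rho)+\delta^2\rho^{-2}(2+\log(1/\delta)).$$

*Proof.* Start at $y$ with $\rho<|y|\le R$. By reflection in the axes, we may assume $\vartheta\in[0,\pi/2]$. Use the control $u=X(x)+\delta x^\perp$ until $\vartheta\ge\delta$, which takes at most unit time. Then use $u=X(x)$. The radius does not increase, and we stop as soon as it equals $\rho$.

In the second phase, either $\vartheta=\pi/2$ or $(\tan\vartheta)'\ge\rho^2\tan\vartheta$. So $\vartheta\ge\pi/4$ after time at most $\rho^{-2}\log(1/\delta)$. From then on $(s^{-2})'\ge1$, and we stop within a further time $\rho^{-2}$. The cost is at most
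$$\tfrac12\delta^2+\tfrac12\delta^2\big[1+\rho^{-2}(1+\log(1/\delta))\big].$$
The lemma follows from $\Gamma_+\ge0$. ∎

## 10. Proofs of Theorems 3.5–3.7

*Proof of Theorem 3.5.* Define
$$s_1=1/4,\qquad d_k=s_ke^{-2/s_k},\qquad s_{k+1}=d_k/(160k).$$
Take a smooth function $\chi$ supported in $(1,4)$, with $0\le\chi\le1$ and $\chi=1$ on $[2,3]$. Take a smooth $b_0\ge0$ which vanishes on $[0,1]$ and equals $s^3$ for $s\ge2$. Put
$$a(s)=e^{-1/s}\Big(1-\sum_k\chi(s/s_k)\Big),\qquad b(s)=b_0(s)+\sum_k\delta_k\chi(s/s_k),$$
where the decreasing sequence $\delta_k\in(0,e^{-1/s_k}]$ is chosen below. Let $X$ be as in Lemma 9.2. All derivatives of $a$ and $b$ vanish to infinite order at zero. Hence $f\in C^\infty$, and Lemma 9.1 applies.

The numbers
$$g_k=2\int_0^{2s_k}a,\qquad r_k=\tfrac32g_k,\qquad C_k=8e^{1/s_{k+1}}+24s_k^{-2}$$
do not depend on the $\delta_j$. Write $\epsilon_k=\delta_k^2s_k^{-2}(2+\log(1/\delta_k))$ and $\epsilon_0=1$. Choose the $\delta_k$ successively so small that
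$$\epsilon_k\le\epsilon_{k-1}/2,\qquad\delta_k+2\epsilon_k\le g_k/2,\qquad s_k/\delta_k\ge k\,\Omega(C_k\log(1/\delta_k)). \tag{10.1}$$
The last condition can be met because $\Omega$ is subexponential.

Let $k\ge2$. Lemma 9.2 gives $\Pi(s_{k-1})\le\Pi(s_k)+\epsilon_k$. Summing, we obtain
$$\Pi(s_{k-1})\le2\epsilon_k\le1.$$

We next locate the relevant levels of $V$. Since $a(s)=e^{-1/s}$ on $[s_k/2,s_k]$, we have $G(s_k)\ge2\int_0^{s_k}a\ge d_k$ and $d_k\le r_k\le6s_k$. Thus $V(y)\ge d_{k-1}>r_k$ for $|y|\ge s_{k-1}$. In the unit disc, $|X(x)|\le2|x|$ and $b(|x|)\le|x|$. Traversing a segment in unit time shows that $V(y)\le10|y|^2$ there. Hence $V(y)\le r_k/k$ for $|y|\le4s_{k+1}$.

Consider an arrival with $V(x(0))\le r_k$. Then $|x(0)|<s_{k-1}$. As long as $V>r_k/k$, the arrival lies in the annulus $4s_{k+1}<s<s_{k-1}$. On this annulus $e^{1/s}a+b/\delta_k=1$, so
$$1\le2e^{1/s_{k+1}}a^2+2b^2/\delta_k^2.$$
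By (9.2), $\int a(|x|)^2dt\le4$ and $\int b(|x|)^2dt\le4\epsilon_k$. Consequently
$$\tau_+(r_k,r_k/k)\le C_k\log(1/\delta_k).$$

On the segment $\{se_1:2s_k\le s\le3s_k\}$, Lemma 9.1 and (10.1) give
$$r_k/2<g_k\le V\le g_k+\delta_k+2\epsilon_k\le r_k.$$
The departure along the axis from $3s_ke_1$ crosses this segment at speed $\delta_k$. Therefore $\tau_-(r_k,r_k/2)\ge s_k/\delta_k$, and the last inequality in (10.1) completes the proof. ∎

*Proof of Theorem 3.6.* Here $X=Y$, $a=0$ and $b(s)=s^N$. The assertions about the departure follow from Lemma 9.1.

Fix $\gamma\in(2,3]$. Apply Lemma 9.2 with $\rho=R/2$ and $\delta=R^N$, and sum over dyadic radii. This gives $\pi^f(y)\le C|y|^{2N-\gamma}$ in the unit disc, and hence on every bounded set.

Arrivals from a bounded set stay in a bounded set, since $V$ does not increase along them. By (9.2), the function $g(t)=\pi^f(x(t))$ satisfies $g'\le-cg^{2N/(2N-\gamma)}$. Therefore $g(t)\le Ct^{1-2N/\gamma}$.

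Since $\int_{t/2}^t|x|^{2N}\le2g(t/2)$, we have $|x|\le Ct^{-1/\gamma}$ at some time in $[t/2,t]$. By (9.3) and the Cauchy–Schwarz inequality, for $t\ge1$,
$$|x(t)|\le Ct^{-1/\gamma}+(t\,g(t/2))^{1/2}\le C't^{-1/\gamma},$$
where we used $\gamma\le N-1$.

Finally, $|Y(x)|\le|x|^3$. Traversing the segment between $0$ and $y$ in either direction at speed $|y|^3$ gives $V(y)\le C|y|^4$ on bounded sets. It remains to choose $\gamma$ with $1/\gamma\ge\beta$. ∎

*Proof of Theorem 3.7.* For $k\ge0$ choose $t_k\ge1$ with $\omega(t_k)\le2^{-k-1}$. Let $b$ be continuous and strictly increasing, with $b(0)=0$, $b(2^{1-k})\le2^{-k}/t_k$, and $b(s)=s$ for large $s$. The solution of $s'=-b(s)$, $s(0)=2$, needs time at least $t_k$ to cross $[2^{-k},2^{1-k}]$. It is therefore positive and satisfies $s(t)\ge\omega(t)$.

Put $a=0$ and
$$Q(s)=\int_0^sb(\rho)^2\rho^{-1/2}d\rho,\qquad\varphi=\min\Big\{1,\frac{b(s)^2}{Q(s)}|\sin\vartheta|^{1/2}\Big\},$$
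$$X(x)=\varphi\,s^{-1/2}(x^\perp-x),\qquad X(0)=0.$$
The field $X$ is continuous and vanishes on the $x_1$-axis, and $|X(x)|\le\sqrt{2|x|}$. By Lemma 9.1, $s(t)e_1$ is the required departure.

From the point $(R,\vartheta_0)$, move inward along the spiral $\vartheta=\vartheta_0+\log(R/s)$, with time defined by $dt=-ds/(\varphi\sqrt s)$. Every positive radius is reached in finite time, because $|\sin|^{-1/2}$ is locally integrable. Along this pair $u=X(x)$ almost everywhere, so its cost is at most
$$\frac12\int_0^R\big(b(s)^2+Q(s)|\sin\vartheta|^{-1/2}\big)s^{-1/2}ds\le\tfrac12Q(R)(1+c_0\sqrt R).$$
Here $c_0=\sup_{\vartheta_0}\int_0^\infty e^{-\xi/2}|\sin(\vartheta_0+\xi)|^{-1/2}d\xi<\infty$. Hence $\pi^f(y)\le CQ(|y|)$ on each bounded set.

The arrivals from a bounded set stay in one disc, say of radius $R$, on which this estimate holds. Along such an arrival put $\rho(t)=Q^{-1}(\pi^f(x(t))/C)$, so that $\rho(t)\le|x(t)|$. While $\rho>0$, (9.2) gives
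$$\rho'\le-\frac{b(\rho)^2}{2CQ'(\rho)}=-\frac{\sqrt\rho}{2C}.$$
Thus $\pi^f(x(t))=0$ for $t\ge4C\sqrt R$. By (9.2), $x(t)=0$ for these $t$.

Finally, suppose that $\tau_-(r,r/2)$ is bounded as $r\to0$. Then $V$ decays exponentially along the departure $s(t)e_1$. So does $G(s(t))=\int_t^\infty|s'|^2$. By the Cauchy–Schwarz inequality on unit intervals, $s(t)=\int_t^\infty|s'|$ also decays exponentially. This is impossible when $s(t)\ge(1+t)^{-1}$. ∎
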